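# Distance estimation and its application to testing Bayesian networks with hidden variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider *distance estimation* for Bayesian networks: given samples from two in-degree-$d$ networks $p,q$ over $\{0,1\}^n$, whose graphs are unknown and unrelated, approximate $d_{\rm TV}(p,q)$ to within $\pm\varepsilon$. We solve this problem in time $\mathrm{poly}(n^d,1/\varepsilon)$ with $\tilde O(2^dn/\varepsilon^2+n^2/\varepsilon^4)$ samples. Earlier algorithms either took exponential time or could only test exact equality. A variant handles Markov random fields at any temperature.

We then allow $p$ to have $h$ hidden variables, or to be a mixture of $2^h$ networks, and obtain running time $\exp(\tilde O(d\sqrt{nh/\varepsilon}))$ with no identifiability assumption. For polynomially many components and constant $d,\varepsilon$, we show that marginals of order $\tilde O(\sqrt n)$ suffice to tell a mixture from a network, and that order $n^{\Omega(1)}$ is necessary.

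## 1 Introduction

Bayesian networks describe a high-dimensional distribution through small conditional probability tables arranged along a directed acyclic graph (DAG). When the in-degree is at most $d$ (a *degree-$d$ Bayes net*), $\tilde O(2^dn/\varepsilon^2)$ samples suffice to learn the distribution [CDKS20]. Computation is the obstacle. Finding the best-scoring DAG is NP-hard [Chi96], and the known assumption-free learners take exponential time.

Canonne and Yang [CY24] showed that testing avoids this obstacle. By comparing entropies of small marginals, they test in polynomial time whether an unknown Bayes net equals a given one. Canonne, Pote, Scarlett and Yang [CPSY26] extended this to two unknown nets.

These testers are only required to accept when $p=q$, and they rely on both distributions being exactly fully observed Bayes nets. In applications, two populations are rarely identical, the model is only approximately right, and some variables go unrecorded. One wants to know how large the difference is. *Can that also be determined without learning the networks?*

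> **Distance estimation:** Given samples from two degree-$d$ Bayes nets $p,q$ with unknown DAGs, and $\varepsilon\in(0,1]$, output $d_{\rm TV}(p,q)\pm\varepsilon$ with probability at least $2/3$.

This includes *tolerant testing*: distinguishing $d_{\rm TV}(p,q)\le\varepsilon_1$ from $d_{\rm TV}(p,q)\ge\varepsilon_2$, for any $\varepsilon_1<\varepsilon_2$. Our first result answers the question.

**Theorem 1.1** (Informal; see Theorems 2.1 and 2.5). *Distance estimation can be solved in time $\mathrm{poly}(n^d,1/\varepsilon)$ with*
$$\tilde O\left(\min\left\{\frac{2^dn}{\varepsilon^2}+\frac{n^2}{\varepsilon^4},\ \frac{n^{d+1}}{\varepsilon^2}\right\}\right)$$
*samples. The first bound holds for arbitrary $p,q$ within KL divergence $\eta$ of degree-$d$ Bayes nets, with additional error $O(\sqrt\eta)$. The second holds for all Markov random fields of order $d+1$, with no bound on the interactions.*

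For constant $d$, this matches, up to logarithmic factors, the sample complexity that [CY24, CPSY26] obtain for testing equality. It improves on theirs when $\varepsilon\ll n^{-(d-1)/2}$.

**Application: Bayes nets with hidden variables.** Let $\mathcal M_{d,h}$ consist of the following distributions on $\{0,1\}^n$: the marginals of degree-$d$ Bayes nets with $h$ further, unobserved, binary variables; and the mixtures of $2^h$ degree-$d$ Bayes nets on arbitrary DAGs.

**Theorem 1.2** (Informal; see Theorem 3.1). *Let $p$ be within total variation distance $\mathrm{poly}(\varepsilon/(h+1))$ of $\mathcal M_{d,h}$. Let $q$ be an unknown degree-$d$ Bayes net, or any distribution that can be sampled and evaluated. Then $d_{\rm TV}(p,q)$ can be estimated to within $\pm\varepsilon$ in time $\exp(\tilde O(d\sqrt{n(h+1)/\varepsilon}))$.*

For constant $d$ and $\varepsilon$, this is subexponential even with $n^{0.99}$ hidden variables, and the permitted contamination does not depend on $n$.

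The testers of [CY24, CPSY26] rest on the fact that marginals of order $d+1$ distinguish any two degree-$d$ nets. For mixtures, the required order grows polynomially in $n$.

**Theorem 1.3** (Informal; see Corollary 3.5 and Theorem 3.6). *If $p\in\mathcal M_{d,h}$ and a degree-$d$ Bayes net $q$ agree on all marginals of order $\tilde O(d\sqrt{n(h+1)/\varepsilon})$, then $d_{\rm TV}(p,q)\le\varepsilon$. Conversely, a degree-$2$ net and a mixture of at most $n$ degree-$2$ nets can be at distance $1/4$ and agree on all marginals of order $n^{\Omega(1)}$.*

### 1.1 Related work

The study of Bayes net testing began with [CDKS20, DP17], whose efficient testers assume a shared graph, a shared ordering, tree structure, or non-degeneracy. Without such assumptions, [CY24] test identity with $\tilde O(2^{d/2}n^{3/2}/\varepsilon^2+n^2/\varepsilon^4)$ samples, and [CPSY26] test closeness with at most $\tilde O(2^{3d/4}n/\varepsilon^2+n^2/\varepsilon^4)$.

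Their dependence on $d$ is better than ours, necessarily so. Every distribution on $d+1$ bits is a degree-$d$ net, so distance estimation needs $\Omega(2^d/d)$ samples [VV11]. For $d\le c\log n$ it also inherits the $\Omega(2^{d/2}n/\varepsilon^2)$ lower bound of [BCY22]. We do not claim that our term $n^2/\varepsilon^4$ is optimal.

The closest work on distance estimation is [BGMV20], which learns both distributions first. It is efficient for Bayes nets whose DAGs are given and for ferromagnetic Ising models of bounded width. The Ising testers of [DDK19] are not tolerant, and their bounds grow with the interaction strength. The hardness results of [BBC+20] concern a reference model given by its parameters, whereas we have samples from it. Relative approximation of the distance between two explicitly given models, as in [BCFM26], is a different problem.

Efficient algorithms for mixtures assume product components [FOS08], or rank and separation conditions [AHHK12, GMRS23]. We know of no earlier subexponential-time algorithm for all of $\mathcal M_{d,h}$, even for non-tolerant identity testing.

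Several of our ingredients are standard:

- Density ratios and divergences are commonly estimated through classification [NWJ10, GH12].
- Log-density ratios serve as discriminators in [BMR19], and Bayes net classifiers are known to be logistic models [RWG+05].
- Estimated log-probabilities are used as classification features in [RSNM03, FFJT16].
- One-sided Chebyshev approximation appears in [KS08, KT14]. Our approximation of the exponential follows [SV14].
- Our lower bound uses secure computation to hide a secret from any few wires, as in [ISW03], and the link between polynomial degree and local indistinguishability [BIVW16].

### 1.2 Techniques overview

**Estimating the distance.** Flip a fair coin $Y$, and draw $X$ from $p$ or $q$ accordingly. The distance is determined by the posterior of $Y$, whose log-odds are $\log p(x)-\log q(x)$. This function is a sum of $2n$ terms $\pm\log(\text{conditional probability})$, chosen from $O(n^{d+1})$ candidates.

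In structure learning, the chosen terms must be acyclic, since otherwise their product is not a distribution. In predicting $Y$, *every* real function defines a valid posterior. We may therefore choose terms fractionally and ignore cycles. The resulting problem is convex, and no solution to it can beat the true posterior.

**Hidden variables.** Now $p/q$ is a sum of $2^h$ exponentials of low-degree polynomials, and its logarithm need not have low degree. We instead aim at $(p/q)^{1-\gamma}$, for $\gamma\approx\varepsilon/h$. This power is nearly additive over the $2^h$ terms.

It also minimizes a convex loss that barely penalizes underestimating a very large ratio. Each exponential can therefore be replaced by a polynomial that is accurate below a threshold and merely stays large above it. Degree about $\sqrt{n/\gamma}$ suffices for this.

For the lower bound, we build a fully observed net that holds a secret integer $J$. Conditioned on any value of $J$, it is again a Bayes net, with a different ordering. Its small marginals depend on $J$ only through low-degree polynomials, so the law of $J$ can be changed without affecting them.

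**Preliminaries and notation.** Logarithms are natural, $n\ge2$, $d\ge1$, and arithmetic operations have unit cost. Let $\mathcal B_d$ be the set of degree-$d$ nets on $\{0,1\}^n$, and $\mathrm{opt}(p)=\min_{p'\in\mathcal B_d}d_{\rm KL}(p\|p')$. For a DAG $G$ with parent sets $\Pi_i$, write $p_G(x)=\prod_ip(x_i\mid x_{\Pi_i})$. Let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\sigma(v)=1/(1+e^{-v})$.

An *example* $(X,Y)$ has $Y$ uniform in $\{0,1\}$, with $X\sim p$ if $Y=1$ and $X\sim q$ otherwise. Thus $X\sim\mu=(p+q)/2$, and $\Pr[Y=1\mid X]=\rho(X)$ for $\rho=p/(p+q)$. Since $d_{\rm TV}(p,q)=\mathbb E_\mu|2\rho-1|$, every $\hat\rho:\{0,1\}^n\to[0,1]$ satisfies
$$\Big|\,\mathbb E_\mu|2\hat\rho-1|-d_{\rm TV}(p,q)\Big|\le2\|\hat\rho-\rho\|_\mu,\tag{1}$$
where $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm. For a loss $\ell$, the risk of $f$ is
$$\mathcal R_{p,q}(f)=\tfrac12\sum_x\big(p(x)\ell(f(x),1)+q(x)\ell(f(x),0)\big).$$
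We also use this notation for unnormalized $p,q$. The following guarantee for the exponentiated gradient method is standard [KW97, CL06]; Appendix A recalls its proof.

**Fact 1.4.** *Let $\mathcal F$ be a finite set of functions bounded by $U$ in absolute value, and let $\ell(\cdot,y)$ be convex and $L$-Lipschitz. From $m$ examples, with $O(m|\mathcal F|)$ operations and function evaluations, one can compute $\hat f\in\mathrm{conv}(\mathcal F)$ such that*
$$\mathbb E\,\mathcal R_{p,q}(\hat f)\le\min_{f\in\mathrm{conv}(\mathcal F)}\mathcal R_{p,q}(f)+LU\sqrt{2\log|\mathcal F|/m}.$$

## 2 Polynomial-time distance estimation

We prove the two bounds of Theorem 1.1 separately. In this section $\ell(v,y)=\log(1+e^v)-yv$ is the logistic loss, which is convex and $1$-Lipschitz in $v$.

### 2.1 An $\tilde O(2^dn/\varepsilon^2+n^2/\varepsilon^4)$ upper bound

**Theorem 2.1.** *Let $p,q$ be arbitrary distributions on $\{0,1\}^n$. Algorithm 1 takes*
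$$m=O\left(\frac{2^dn}{\varepsilon^2}+\frac{dn^2\log n\,\log^2(2^dn/\varepsilon)}{\varepsilon^4}\right)$$
*samples and time $O(dn^{d+1}m)$. With probability at least $4/5$, its output is within $\varepsilon+\sqrt{10(\mathrm{opt}(p)+\mathrm{opt}(q))}$ of $d_{\rm TV}(p,q)$.*

---
**Algorithm 1** Distance estimation ($C$ is a large absolute constant)

**Require:** Sample access to $p$ and $q$; parameters $d,\varepsilon$.

1. Draw $m_1=\lceil C2^dn/\varepsilon^2\rceil$ samples from $p$. For every $i$ and every $S\not\ni i$ with $|S|\le d$, set
$$\hat p_{i,S}(b\mid a)=\frac{\#\{x_i=b,\ x_S=a\}+1}{\#\{x_S=a\}+2}.$$
Define $\hat q_{i,S}$ in the same way.
2. Let $\mathcal F$ consist of all the functions $2n\log\hat p_{i,S}(x_i\mid x_S)$ and $-2n\log\hat q_{i,S}(x_i\mid x_S)$.
3. Apply Fact 1.4 to $\mathcal F$ with $m_2=\lceil Cdn^2\log n\,\log^2(m_1+2)/\varepsilon^4\rceil$ fresh examples. Set $\hat\rho=\sigma\circ\hat f$.
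4. **Return** the average of $|2\hat\rho(X)-1|$ over $\lceil C/\varepsilon^2\rceil$ fresh examples.
---

The analysis uses two claims, proved in Appendix A. For a DAG $G$, let $\hat p_G(x)=\prod_i\hat p_{i,\Pi_i}(x_i\mid x_{\Pi_i})$. Write $\mathcal E(f)=\mathcal R_{p,q}(f)-H(Y\mid X)$ for the excess risk.

**Claim 2.2.** *Every $f$ satisfies $\mathcal E(f)\ge2\|\sigma\circ f-\rho\|_\mu^2$. For strictly positive distributions $p',q'$,*
$$\mathcal E\big(\log(p'/q')\big)\le\tfrac12d_{\rm KL}(p\|p')+\tfrac12d_{\rm KL}(q\|q').$$

**Claim 2.3.** *There is a degree-$d$ DAG $G$, depending only on $p$, with $\mathbb E\,d_{\rm KL}(p\|\hat p_G)\le\mathrm{opt}(p)+2^dn/m_1$.*

*Proof of Theorem 2.1.* Let $G$ and $G'$ be the DAGs that Claim 2.3 gives for $p$ and $q$. The function $f^*=\log(\hat p_G/\hat q_{G'})$ is the average of $2n$ members of $\mathcal F$, so it lies in $\mathrm{conv}(\mathcal F)$.

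We have $|\mathcal F|\le2n^{d+1}$, and the members of $\mathcal F$ are bounded by $2n\log(m_1+2)$. Put $\eta=\mathrm{opt}(p)+\mathrm{opt}(q)$. Apply Fact 1.4 conditionally on Line 1, and then the two claims:
$$\mathbb E\,\mathcal E(\hat f)\le\frac\eta2+\frac{2^dn}{m_1}+2n\log(m_1+2)\sqrt{\frac{2\log(2n^{d+1})}{m_2}}\le\frac\eta2+\frac{\varepsilon^2}{100}.$$

Since $\mathcal E\ge0$, Markov's inequality gives $\mathcal E(\hat f)\le5\eta+\varepsilon^2/10$ with probability at least $9/10$. In that case, by Claim 2.2,
$$2\|\hat\rho-\rho\|_\mu\le\sqrt{2\mathcal E(\hat f)}\le\sqrt{10\eta}+\varepsilon/2.$$
By Hoeffding's inequality, Line 4 is within $\varepsilon/2$ of $\mathbb E_\mu|2\hat\rho-1|$ with probability at least $9/10$. The accuracy follows from (1). Each sample costs $O(d)$ operations per member of $\mathcal F$, which gives the running time. □

**Remark 2.4.** The term $\sqrt{\mathrm{opt}}$ is optimal up to a constant for algorithms using $o(2^{n/2})$ samples. Paninski's perturbations of the uniform distribution [Pan08] have distance $\tau$ and KL divergence $O(\tau^2)$ from it, and such algorithms cannot detect them.

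### 2.2 An $\tilde O(n^{d+1}/\varepsilon^2)$ upper bound, at any temperature

A *Markov random field of order $k$* is a distribution proportional to $\prod_{|S|\le k}\psi_S(x_S)$, with arbitrary $\psi_S\ge0$. Degree-$d$ nets have order $d+1$, and Ising models have order $2$.

**Theorem 2.5.** *Let $D=\sum_{j\le k}\binom nj$. The distance between two unknown Markov random fields of order $k$ can be estimated to within $\pm\varepsilon$, with probability at least $4/5$, from $m=O(D\log(2D/\varepsilon)/\varepsilon^2)$ samples in time $\mathrm{poly}(m)$.*

Let $\Phi(x)=(\chi_S(x))_{|S|\le k}$. The next claim, proved in Appendix A, shows that unbounded interactions cause no computational difficulty.

**Claim 2.6.** *Given $m$ examples, one can find in time $\mathrm{poly}(m,D)$ a vector $\hat\theta$ at which $\sum_t\ell(\langle\theta,\Phi(X_t)\rangle,Y_t)$ is within $1$ of its infimum over $\mathbb R^D$.*

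*Proof of Theorem 2.5.* Set $\hat\rho_t=\sigma(\langle\hat\theta,\Phi(X_t)\rangle)$, and output $\frac1m\sum_t|2\hat\rho_t-1|$.

Adding a small enough constant to every factor changes the distance, and the law of the $m$ examples, arbitrarily little. So we may assume that all factors are positive. Then $\rho=\sigma(\langle\theta^*,\Phi\rangle)$ for some $\theta^*$.

Condition on $X_1,\dots,X_m$ and put $\rho_t=\rho(X_t)$. For $v\in[0,1]^m$, let $\mathrm{Lik}(v)=\prod_tv_t^{Y_t}(1-v_t)^{1-Y_t}$. Round $\hat\rho_t$ to
$$\hat v_t=\frac{\lfloor m\hat\rho_t\rfloor+1}{m+2}.$$
Then $\hat v_t\ge\frac m{m+2}\hat\rho_t$ and $1-\hat v_t\ge\frac m{m+2}(1-\hat\rho_t)$. Hence $|\hat v_t-\hat\rho_t|\le2/m$, and
$$\mathrm{Lik}(\hat v)\ge e^{-2}\,\mathrm{Lik}(\hat\rho)\ge e^{-3}\,\mathrm{Lik}(\rho).$$

The vector $\hat v$ is determined by the signs of fewer than $m^2$ affine functions of $\hat\theta$. By Sauer's lemma, it lies in a set of size at most $(m^2+1)^{D+1}$ that does not depend on the labels. For each fixed $v$, Markov's inequality applied to $\sqrt{\mathrm{Lik}(v)/\mathrm{Lik}(\rho)}$ gives
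$$\Pr[\mathrm{Lik}(v)\ge e^{-3}\mathrm{Lik}(\rho)]\le e^{3/2}\prod_t\Big(\sqrt{v_t\rho_t}+\sqrt{(1-v_t)(1-\rho_t)}\Big)\le e^{3/2-\frac12\sum_t(v_t-\rho_t)^2}.$$

By a union bound, $\sum_t(\hat v_t-\rho_t)^2=O(D\log m)$ with probability at least $0.95$. The output is then within $O(\sqrt{D\log m/m})$ of $\frac1m\sum_t|2\rho_t-1|$. With probability at least $0.95$, this last average is within $O(1/\sqrt m)$ of $d_{\rm TV}(p,q)$. □

## 3 Application to Bayes nets with hidden variables

### 3.1 An $\exp(\tilde O(d\sqrt{nh/\varepsilon}))$ upper bound

**Theorem 3.1.** *There is an absolute constant $c>0$ such that the following holds. Suppose $d_{\rm TV}(p,p_0)\le c\,\varepsilon^6/(h+1)^2$ for some $p_0\in\mathcal M_{d,h}$. Suppose also that either*

*(a) $q\in\mathcal B_d$, or*

*(b) $q$ is arbitrary and the algorithm can evaluate $q(x)$.*

*Given samples from $p$ and $q$, one can estimate $d_{\rm TV}(p,q)$ to within $\pm\varepsilon$, with probability at least $4/5$, with time and sample complexity*
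$$\exp\Big(O\big(d\sqrt{n(h+1)/\varepsilon}\,\log^2n\big)\Big).$$

Case (b) covers a fully described reference $q\in\mathcal M_{d,h}$, whose probabilities are sums of $2^h$ products.

If $(h+1)/\varepsilon>n$, the empirical distributions of $O(2^n/\varepsilon^2)$ samples already meet the bound. So assume $(h+1)/\varepsilon\le n$, and set
$$\gamma=\frac{\varepsilon}{3(h+1)},\qquad\alpha=1-\gamma,\qquad\kappa=\gamma\varepsilon^2,\qquad\delta=\kappa^2,$$
$$\Lambda=\frac1\gamma\log\frac1\delta,\qquad B=\Lambda+1+2n\log\frac{8n}\delta,\qquad K=\big\lceil10\sqrt{B\Lambda}\,\big\rceil.$$
Then $1/\delta=\mathrm{poly}(n)$ and $K=O(\sqrt{n(h+1)/\varepsilon}\,\log n)$. Since $\delta\le1/9$ and $1/\gamma\ge3(h+1)$,
$$e^{-\gamma\Lambda}=\delta\qquad\text{and}\qquad2^he^{-\Lambda}\le\delta.\tag{2}$$
We prove that the error is $O(\varepsilon)$ whenever $d_{\rm TV}(p,p_0)\le\delta$. Rescaling $\varepsilon$ then gives the theorem.

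For $v>0$, define the loss and the link function
$$\ell(v,0)=\gamma v,\qquad\ell(v,1)=\alpha v^{-\gamma/\alpha},\qquad g(v)=\frac{v^{1/\alpha}}{1+v^{1/\alpha}}.$$
Define $\bar\ell$ on all of $\mathbb R$ as follows. Set $\bar\ell(v,0)=\gamma\max(v,\delta)$. Let $\bar\ell(\cdot,1)$ equal $\ell(\cdot,1)$ on $[\delta,\infty)$, and its tangent at $\delta$ elsewhere. This loss is convex and $\delta^{-2}$-Lipschitz, and
$$\bar\ell(v,y)\ge\ell(\max(v,\delta),y),\quad\text{with equality for }v\ge\delta.\tag{3}$$

In case (a), the *features* are the characters $\chi_S$ with $|S|\le(d+1)K$. In case (b), let $\tilde q=q+e^{-\Lambda}2^{-n}$ and $\lambda=(\log\tilde q)/(n+\Lambda)$. The features are then $\ch_S\lambda^j$ with $|S|\le(d+1)K$ and $0\le j\le K$. In both cases there are $n^{O(dK)}$ features, each bounded by $1$ in absolute value.

---
**Algorithm 2** Distance estimation with hidden variables

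**Require:** Access to $p$ and $q$ as in Theorem 3.1; parameters $d,h,\varepsilon$.

1. Let $\mathcal F$ consist of the features multiplied by $\pm U$, where $U=n^{O(dK)}$ is the bound from Lemma 3.4.
2. Apply Fact 1.4 to $\mathcal F$ and $\bar\ell$, with enough examples to make its error term at most $\kappa$.
3. Set $\hat\rho=g(\max(\hat f,\delta))$. **Return** the average of $|2\hat\rho(X)-1|$ over $O(1/\varepsilon^2)$ fresh examples.
---

Below, $\mathcal R$ is the risk for $\ell$, and $A(p,q)=\frac12\sum_xp(x)^\alpha q(x)^\gamma$. The next two statements are proved in Appendix B.

**Claim 3.2.** *Every $f>0$ satisfies $\mathcal R_{p,q}(f)-A(p,q)\ge\frac{\alpha\gamma}2\|g\circ f-\rho\|_\mu^2$.*

**Lemma 3.3.** *Let $T_j$ denote the Chebyshev polynomials. There are $a_0,\dots,a_K\ge0$, with sum at most $1$, such that $Q(t)=\sum_ja_jT_j(1+t/B)$ satisfies*
$$\min(e^t,e^\Lambda)-e^{-\Lambda}\le Q(t)\le e^t+e^{-\Lambda}\qquad\text{for all }t\ge-B.$$

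The main step is to find a combination of features with nearly optimal risk.

**Lemma 3.4.** *If $d_{\rm TV}(p,p_0)\le\delta$, there is a linear combination $P$ of features, with coefficients of $\ell_1$ norm $n^{O(dK)}$, such that $P\ge\delta$ and $\mathcal R_{p,q}(P)\le A(p,q)+3\kappa$.*

*Proof.* **Smoothing.** Write $p_0=\sum_{z\in\{0,1\}^h}p_z$, where $p_z(x)$ is the joint probability of $x$ and the hidden value (or mixture label) $z$. Each $p_z(x)$ is a product of $n+h\le2n$ conditional probabilities of bits, each involving at most $d+1$ observed variables. For a mixture, this uses the chain rule on the bits of $z$.

Add $\delta/(8n)$ to every factor to obtain $\tilde p_z$, and let $\tilde p=\sum_z\tilde p_z$. Then $\tilde p\ge p_0$. Summing out the bits in reverse order of generation shows that $\tilde p$ has total mass $(1+\delta/(4n))^{n+h}\le1+\delta$.

In case (a), define $\tilde q$ in the same way, with $e^{-\Lambda}$ in place of $\delta$. In both cases $\tilde q\ge q$, and $\tilde q$ has mass at most $1+e^{-\Lambda}$.

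**The polynomial.** Let $t_z=\alpha\log(\tilde p_z/\tilde q)$, so that $t_z\ge-B$. Define
$$P=2\delta+\sum_zQ(t_z),\qquad V=\sum_ze^{t_z}.$$
By Lemma 3.3 and (2),
$$\min(V,e^\Lambda)+\delta\le P\le V+3\delta.\tag{4}$$

The function $1+t_z/B$ is a combination of characters of degree at most $d+1$ and, in case (b), of $\lambda$. Its coefficients have $\ell_1$ norm at most $N=2^d\,\mathrm{poly}(n)$. By the recurrence $T_{j+1}(y)=2yT_j(y)-T_{j-1}(y)$, those of $T_j(1+t_z/B)$ have norm at most $(3N)^j$. So $P$ is a combination of features with norm at most $1+2^h(3N)^K=n^{O(dK)}$.

**The risk.** The losses are nonnegative, and $\ell(P,1)\le\delta^{-1/2}$ because $\gamma/\alpha\le1/2$. Replacing $p$ by $p_0$, and then using $p_0\le\tilde p$ and $q\le\tilde q$, gives
$$2\mathcal R_{p,q}(P)\le2\mathcal R_{\tilde p,\tilde q}(P)+\kappa.\tag{5}$$

Subadditivity of $u\mapsto u^\alpha$ and Hölder's inequality show that $V=s\,(\tilde p/\tilde q)^\alpha$, where $s=s(x)$ satisfies
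$$1\le s\le2^{h\gamma}\le1+\varepsilon/3.$$
By (4) and (2), $\ell(P,1)\le\alpha V^{-\gamma/\alpha}+\delta$ and $\ell(P,0)\le\gamma V+\delta$. Therefore
$$2\mathcal R_{\tilde p,\tilde q}(P)\le\sum_x\tilde p^{\,\alpha}\tilde q^{\,\gamma}\big(\gamma s+\alpha s^{-\gamma/\alpha}\big)+4\delta.$$

The function $\gamma s+\alpha s^{-\gamma/\alpha}$ has value $1$ and derivative $0$ at $s=1$, and its second derivative is at most $2\gamma$ for $s\ge1$. On our range it is thus at most $1+\kappa/9$. Since $2A(\tilde p,\tilde q)\le2$ and $\delta\le\kappa/3$,
$$2\mathcal R_{\tilde p,\tilde q}(P)\le2A(\tilde p,\tilde q)+2\kappa.\tag{6}$$

Finally, $(\tilde p-p)_+$ has mass at most $2\delta$, and $\tilde q-q$ has mass at most $e^{-\Lambda}$. Subadditivity and Hölder's inequality give
$$2A(\tilde p,\tilde q)\le2A(p,q)+(2\delta)^\alpha2^\gamma+e^{-\gamma\Lambda}\le2A(p,q)+3\kappa.\tag{7}$$
Combining (5), (6) and (7) proves the lemma. □

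*Proof of Theorem 3.1.* We have $P\in\mathrm{conv}(\mathcal F)$. By Fact 1.4, (3) and Lemma 3.4,
$$\mathbb E\,\mathcal R_{p,q}\big(\max(\hat f,\delta)\big)\le A(p,q)+4\kappa.$$
Claim 3.2 gives $\mathbb E\|\hat\rho-\rho\|_\mu^2\le8\kappa/(\alpha\gamma)\le12\varepsilon^2$. By Markov's inequality, Hoeffding's inequality and (1), the error is $O(\varepsilon)$ with probability at least $4/5$.

Line 2 uses $O(\delta^{-4}U^2\log|\mathcal F|/\kappa^2)$ examples. The total cost is therefore $n^{O(dK)}$. □

**Corollary 3.5.** *For an absolute constant $C$, if $p\in\mathcal M_{d,h}$ and $q\in\mathcal B_d$ have equal marginals on every set of at most $Cd\sqrt{n(h+1)/\varepsilon}\,\log n$ variables, then $d_{\rm TV}(p,q)\le\varepsilon$.*

*Proof.* If $(h+1)/\varepsilon>n$, the hypothesis gives $p=q$. Otherwise, take $P$ from case (a) of Lemma 3.4. It has the same mean $v$ under $p$ and $q$. By Jensen's inequality and the weighted AM–GM inequality,
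$$2\mathcal R_{p,q}(P)\ge\alpha v^{-\gamma/\alpha}+\gamma v\ge1=2\mathcal R_{p,q}(1).$$
So the constant function $1$ has risk at most $A(p,q)+3\kappa$. Since $g(1)=1/2$, Claim 3.2 and (1) give $d_{\rm TV}(p,q)\le6\varepsilon$. Rescale $\varepsilon$. □

### 3.2 An $n^{\Omega(1)}$ lower bound on the order of the marginals

**Theorem 3.6.** *For every $h\ge3$ there are $n=2^{O(h)}$, a net $q\in\mathcal B_2$, and a mixture $p$ of $2^h$ nets in $\mathcal B_2$, such that $d_{\rm TV}(p,q)=1/4$ and $p,q$ have equal marginals on every set of at most $2^h/8$ variables.*

We use the passive-security theorem of Ben-Or, Goldwasser and Wigderson.

**Fact 3.7** ([BGW88]). *Assign each input and output bit of a Boolean circuit of size $s$ to one of $\nu\ge2t+1$ parties. There is a protocol, implemented by fan-in-two circuits with independent uniform random bits and total size $\mathrm{poly}(s,\nu)$, that always delivers the correct outputs. The joint view of any set of at most $t$ parties has a law that depends only on their own inputs and outputs.*

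We always give each input bit and each output bit to a separate party. Every wire of a protocol belongs to some party's view.

*Proof of Theorem 3.6.* Let $M=2^h$, $t=M/8$ and $W=3M^2$, and identify $\{0,1\}^h$ with $\{0,\dots,M-1\}$. For $j$ and $J$ in this range, put
$$w_j(J)=2(J-j)^2+(J-j)\in\{0,\dots,W\}.$$
The map $w_j$ is injective on the integers, and $w_j(j)=0$.

**The net $q$.** Consider the following process.

1. Draw independent *blocks* of two kinds. The first are uniform strings $s_1,\dots,s_M\in\{0,1\}^h$. The second are, for every $j$, uniform permutations $\tau_{j,1},\dots,\tau_{j,M}$ of $[W]$. Write $J=s_1\oplus\dots\oplus s_M$ and $\tau_j=\tau_{j,1}\circ\dots\circ\tau_{j,M}$; neither is recorded as a variable.
2. Run a protocol $\Gamma$ from Fact 3.7 that takes the blocks as input and outputs the *flags*
$$F_j(a)=\mathbf 1[\tau_j(a)\le w_j(J)]\qquad\text{for all }j\text{ and all }a\in[W].$$
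3. For every $j$, run a protocol $\Gamma_j$ that takes $F_j,s_1,\dots,s_{M-1}$ as input. It recovers $J$ from the Hamming weight $w_j(J)$ of $F_j$, and outputs $J\oplus s_1\oplus\dots\oplus s_{M-1}$. This output always equals $s_M$.

A uniform element of $[a]$ is the largest $i\le a$ at which independent coins of bias $1/i$ show heads. So the Fisher–Yates shuffle produces each permutation by a $\mathrm{poly}(W)$-size circuit from independent coins. We count these coins and wires as part of that permutation's block.

Let $q$ be the joint law of all coins and wires in the process. It is a degree-$2$ net on $n=\mathrm{poly}(M)$ variables.

**Each conditional law $q_j=q(\cdot\mid J=j)$ is a degree-$2$ net.** Given $J=j$, all the protocol coins and all the blocks other than $s_M$ remain independent, with their original laws. Also $F_j=0$. We can therefore generate $q_j$ in this order:

1. Draw all blocks except $s_M$, and set $F_j=0$.
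2. Run $\Gamma_j$, and copy its output to $s_M$.
3. Run $\Gamma$, omitting the final gates that would write the already correct values of $F_j$.
4. Run the protocols $\Gamma_{j'}$ for $j'\ne j$.

Every variable has at most two parents.

**Small marginals of $q_j$ are polynomials in $j$.** Fix at most $t$ variables. Given the blocks, the protocols run independently. By Fact 3.7, the chosen variables can be simulated from a fixed list of at most $t$ items, each a block or a flag, by a random map that does not depend on $J$.

Since $t<M$, the list omits some $s_a$ and, for every $j'$, some $\tau_{j',a}$. Hence the listed blocks are independent of $J$, and the $\tau_{j'}$ are uniform permutations independent of each other, of $J$, and of these blocks. Given $J$ and the listed blocks, the strings $F_{j'}$ are thus independent, and each is uniform among strings of weight $w_{j'}(J)$.

In a uniform string of weight $w$, a given pattern with $b$ ones on $u$ positions has probability
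$$\frac{(w)_b\,(W-w)_{u-b}}{(W)_u},$$
where $(\cdot)_b$ is the falling factorial. This has degree $u$ in $w$, and $w_{j'}$ is quadratic. So every event on the chosen variables has $q_j$-probability equal to a polynomial in $j$ of degree at most $2t=M/4$.

**The mixture.** Define $\omega_0,\dots,\omega_{M-1}$ by
$$\sum_j\omega_jz^j=\Big(\frac{1+z}2\Big)^{M/2}\big(1+z+\dots+z^{M/2-1}\big).$$
Then $0\le\omega_j\le1$ and $\sum_j\omega_j=M/2$. This polynomial vanishes to order at least $M/2$ at $z=-1$. Hence $\sum_j(-1)^j\omega_jR(j)=0$ for every polynomial $R$ of degree less than $M/2$.

It follows that
$$p=\sum_j\frac{1+(-1)^j\omega_j}M\,q_j$$
is a probability distribution whose marginals of order at most $t$ equal those of $q=\frac1M\sum_jq_j$. The $q_j$ have disjoint supports, so $d_{\rm TV}(p,q)=\frac1{2M}\sum_j\omega_j=\frac14$. □

## 4 Conclusion and open problems

The distance between two unknown Bayes nets of bounded in-degree can be estimated in polynomial time, without recovering either graph. When one distribution has hidden variables or is slightly contaminated, subexponential time suffices. For mixtures, comparing low-order marginals does not.

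**Future directions.** Theorem 3.6 limits only tests based on marginals, and its exponent does not match the $1/2$ of Corollary 3.5. We do not know whether other algorithms achieve quasi-polynomial time for $h=O(\log n)$. We also leave open the case where both distributions are unknown and have hidden variables. There the denominator of the likelihood ratio is itself a sum of exponentials, and our one-sided approximation does not apply.

## A Deferred proofs from Sections 1 and 2

*Proof of Fact 1.4.* Run exponential weights on $\mathcal F$, and let $f_t$ be the weighted average before example $t$. Charge each $f\in\mathcal F$ the cost $\ell'(f_t(X_t),Y_t)f(X_t)\in[-LU,LU]$, where $\ell'$ is a subgradient. The regret is at most $LU\sqrt{2m\log|\mathcal F|}$ [CL06, Theorem 2.2].

By convexity, the same quantity bounds $\sum_t\big(\ell(f_t(X_t),Y_t)-\ell(f(X_t),Y_t)\big)$ for every $f\in\mathrm{conv}(\mathcal F)$. Take expectations, and apply Jensen's inequality to $\hat f=\frac1m\sum_tf_t$. □

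*Proof of Claim 2.2.* We have $\mathcal E(f)=\mathbb E_\mu\,d_{\rm KL}(\mathrm{Ber}(\rho)\|\mathrm{Ber}(\sigma\circ f))$, so the first part is Pinsker's inequality.

For the second part, consider the KL divergence between the law of an example for $(p,q)$ and that of an example for $(p',q')$. Conditioning on $Y$, it equals $\frac12d_{\rm KL}(p\|p')+\frac12d_{\rm KL}(q\|q')$. Conditioning on $X$, it equals $d_{\rm KL}(\mu\|\frac{p'+q'}2)+\mathcal E(\log(p'/q'))$, and the first of these terms is nonnegative. □

*Proof of Claim 2.3.* Every net $p'$ on a DAG $G$ satisfies
$$d_{\rm KL}(p\|p')=d_{\rm KL}(p\|p_G)+\sum_i\sum_ap(x_{\Pi_i}=a)\,d_{\rm KL}\big(p(x_i\mid a)\,\|\,p'(x_i\mid a)\big).$$
So some degree-$d$ DAG $G$ has $d_{\rm KL}(p\|p_G)=\mathrm{opt}(p)$. Apply the identity to this $G$ with $p'=\hat p_G$.

We use the bound
$$\mathbb E\,\frac1{\mathrm{Bin}(N,\theta)+1}\le\frac1{(N+1)\theta}.$$
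Suppose the parent configuration $a$ occurs $N$ times. This bound and Jensen's inequality show that the inner divergence has expectation at most $\log\frac{N+2}{N+1}\le\frac1{N+1}$. Applying the bound again to $N$, each of the at most $2^dn$ pairs $(i,a)$ contributes at most $1/(m_1+1)$. □

*Proof of Claim 2.6.* Take a $\theta$ whose loss is within $1/4$ of the infimum and at most $m\log2$, the loss at zero. Its margins $u_t=(2Y_t-1)\langle\theta,\Phi(X_t)\rangle$ are then all at least $-m$.

The linear system
$$(2Y_t-1)\langle\theta',\Phi(X_t)\rangle\ge\min(u_t,4m)\qquad(t\le m)$$
is feasible. It has $\pm1$ coefficients and right-hand sides in $[-m,4m]$. Cramer's rule on a minimal face gives a solution with $\|\theta'\|_\infty\le4m\,D!$. The loss of $\theta'$ exceeds that of $\theta$ by at most $me^{-4m}\le1/4$.

It thus suffices to minimize a convex function to within $1/2$ over a box of radius $4m\,D!$. The ellipsoid method does this in time $\mathrm{poly}(m,D)$. □

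## B Deferred proofs from Section 3

*Proof of Claim 3.2.* Let $\Psi(u)=u^\alpha(1-u)^\gamma$. For $u=g(v)$, direct computation gives
$$\rho\,\ell(v,1)+(1-\rho)\,\ell(v,0)=\Psi(u)+\Psi'(u)(\rho-u).$$
On $(0,1)$ we have $\Psi''(u)=-\alpha\gamma\,u^{\alpha-2}(1-u)^{\gamma-2}\le-\alpha\gamma$. So the right-hand side is at least $\Psi(\rho)+\frac{\alpha\gamma}2(\rho-u)^2$. Average over $\mu$, and note that $\mathbb E_\mu\Psi(\rho)=A(p,q)$. □

*Proof of Lemma 3.3.* Let $Z$ be the difference of two independent $\mathrm{Poi}(B/2)$ variables. For complex $u\ne0$ and $y=(u+u^{-1})/2$, we have $\mathbb E\,u^Z=e^{B(y-1)}$. By the symmetry of $Z$,
$$\mathbb E\,T_{|Z|}(y)=e^{B(y-1)}.\tag{8}$$
Set $a_j=\Pr[|Z|=j]$ and $y=1+t/B$. Then
$$e^t-Q(t)=\mathbb E\big[T_{|Z|}(y)\,\mathbf 1[|Z|>K]\big].$$

Since $1\le\Lambda\le B$, the number $\xi=\sqrt{\Lambda/B}$ is at most $1$. A Chernoff bound gives
$$\Pr[|Z|>K]\le2e^{B(\cosh\xi-1)-\xi K}\le2e^{-9\Lambda}\le e^{-8\Lambda}.$$

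For $-B\le t\le0$, we have $|T_j(y)|\le1$, so $|e^t-Q(t)|\le e^{-8\Lambda}$.

For $t\ge0$, every $T_j(y)$ is positive and nondecreasing in $t$. Hence $Q$ is nondecreasing and $Q(t)\le e^t$. Moreover $T_j(y)^2\le T_{2j}(y)=T_j(2y^2-1)$, so for $0\le t\le\Lambda$, equation (8) gives
$$\mathbb E\,T_{|Z|}(y)^2\le e^{4t+2t^2/B}\le e^{6\Lambda}.$$
By Cauchy–Schwarz, $e^t-Q(t)\le e^{3\Lambda}e^{-4\Lambda}=e^{-\Lambda}$ on this range. For $t>\Lambda$, monotonicity gives $Q(t)\ge Q(\Lambda)\ge e^\Lambda-e^{-\Lambda}$. □
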